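# SUMS AND SCALARIZATIONS OF QUASI LOWER SEMICONTINUOUS MAPPINGS IN ORDERED BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider quasi lower semicontinuous mappings, that is, mappings with closed sublevel sets, from arbitrary topological spaces into a Banach space. The space is ordered by a closed convex pointed reproducing cone whose interior may be empty. We prove that such mappings, when bounded below, form a class closed under addition if and only if the slices of the dual cone contain small convex combinations of weak-∗ open sets. For order bounded mappings we compute exactly the largest possible jump of a weighted sum. If the space is separable and the cone has interior points, the counterexamples can be defined on a countable compact subset of the line. They come from a minimax lemma, which also extends the dual characterization of octahedral norms to all average rough norms.

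*Key words and phrases:* vector optimization, quasi lower semicontinuity, scalarization, combination of slices, average rough norm.

2020 *Mathematics Subject Classification.* Primary 46B40, 49J45. Secondary 46B20, 90C29.

## 1. INTRODUCTION

This paper determines when quasi lower semicontinuity survives two basic operations of vector optimization: adding a penalty and forming a weighted sum. A mapping $I$ into an ordered Banach space is quasi lower semicontinuous (q-lsc), or level-closed, if all the sets $\{I\le w\}$ are closed. This is the weakest of the classical vector notions of lower semicontinuity; see Penot & Théra [13], Borwein, Penot & Théra [3], Luc [11] and Boţ, Grad & Wanka [4].

Kogut, Manzo & Nechay [10] use both operations in control problems whose ordering cone $\Lambda$ may have empty interior. They work with a further notion, $\Lambda_w$-lower semicontinuity, and state that every q-lsc mapping has this property [10, Lemma 4.4]. Their Example 4.7 shows that a sum of two q-lsc mappings need not have it. Their Example 6.4 shows that it may hold while no nontrivial weighted sum is lower semicontinuous, which leads them to relaxed functionals and generalized solutions. Both examples take values in $\mathbb R^2$ and are unbounded. So one may hope that these difficulties disappear for order bounded q-lsc objectives.

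A variant of Bolza's example shows that this depends on the cone. Consider the control object
$$-y''=u,\qquad y\in H^1_0(0,1),\qquad |u|\le1,$$
with the weak-∗ topology of $L^\infty(0,1)$ on the controls. Define two order bounded mappings into $L^p(0,1)$, $1<p<\infty$, with its natural cone, by
$$I(u)=2u-u^2,\qquad G(u)=\|y\|_{L^2}^2-2u. \tag{1.1}$$
The function $2s-s^2$ increases on $[-1,1]$, so the nonempty sublevel sets of $I$ are order intervals. The mapping $G$ is weakly continuous. Hence both are q-lsc. The Rademacher functions $r_k$ tend to $0$ weakly-∗, and $(I+G)(r_k)$ are constants tending to $-1$. Every value of $I+G=\|y\|_{L^2}^2-u^2$ has essential infimum greater than $-1$. Thus $I+G$ has no efficient solution. Moreover $I(r_k)\rightharpoonup-1<I(0)$, so Lemma 4.4 of [10] needs an additional hypothesis.

We find exactly the cones for which addition can fail. Let $\Lambda$ be closed, convex, pointed and reproducing. We prove that sums of q-lsc mappings bounded below are q-lsc, on every topological space, if and only if $\Lambda$ has a geometric property which we call (SC). We also give a formula for the largest jump of a weighted sum of an order bounded q-lsc mapping, and construct a mapping which attains it.

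For a cone with interior points in a separable space this yields an alternative. If (SC) holds, a single strictly positive weight makes all order bounded q-lsc objectives lower semicontinuous. If (SC) fails, Example 4.7 of [10] can be reproduced with order bounded mappings on a countable compact set. For general cones our counterexamples may have nonmetrizable domains.

Small combinations of slices go back to Bourgain, and were studied by Ghoussoub, Godefroy, Maurey & Schachermayer [6] and by Deville [5]. Closed balls play a role similar to that of our sets $w-\Lambda$ in the ball topology of Godefroy & Kalton [7]. We know of no earlier characterization of the cones for which quasi lower semicontinuity is additive.

The main difficulty is the necessity of (SC). A large combination of slices supplies a vector which oscillates on those slices *on average*, whereas a counterexample requires oscillation on *each* of them. For combinations of diameter $2$ in a dual ball, the average is maximal and so every term is. This is how Becerra Guerrero, López-Pérez & Rueda Zoca [1] answered a question of Deville on octahedral norms. We treat every diameter by adapting Blackwell's approachability argument [2].

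Section 2 states the two problems, and Section 3 gives a dual test for quasi lower semicontinuity. In Section 4 we define (SC) and prove the minimax lemma. The jump formula is obtained in Section 5 and the sum theorem in Section 6. Section 7 examines the range of validity of [10, Lemma 4.4]. Section 8 applies the results to particular spaces and cones, and to average rough norms.

## 2. PROBLEM SETTING AND NOTATION

Throughout, $Z\ne\{0\}$ is a real Banach space ordered by a closed convex pointed cone $\Lambda$ with $Z=\Lambda-\Lambda$. The cone is *solid* if it has interior points, and *normal* if its order intervals are norm bounded. We write $\Lambda^*$ for the dual cone and $\Lambda^\sharp$ for the set of functionals which are strictly positive on $\Lambda\setminus\{0\}$. Subsets of $Z^*$ always carry the relative weak-∗ topology. Every order bounded subset of $Z$ lies in $[-e,e]$ for some $e\in\Lambda$. We put $\Xi_0=\{0\}\cup\{1/k:k\in\mathbb N\}$.

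**Definition 2.1.** *The cone $\Lambda$ has the sum property if, on every topological space $\Xi$, the sum of two q-lsc mappings $\Xi\to Z$ which are bounded below is q-lsc. A weight $\lambda\in\Lambda^*$ is stable if $\lambda\circ I$ is lower semicontinuous for every order bounded q-lsc mapping $I$ on every topological space.*

Our problems are to describe the cones with the sum property, and the convex cone $\Lambda^s$ of stable weights.

We also recall the notions of [10]. Let $\operatorname{Inf}A$ be the set of minimal elements of the weak closure of $A\subset Z$. A point $x$ is a *$\Lambda_w$-efficient solution* if $I(x)\in\operatorname{Inf}I(\Xi)$. For metrizable $\Xi$, let $\mathrm L_w(I,x)$ be the set of weak limits of sequences $I(x_k)$ with $x_k\to x$.

**Definition 2.2.** [10] *The mapping $I$ is $\Lambda_w$-lower semicontinuous ($\Lambda_w$-lsc) at $x$ if $I(x)\in\operatorname{Inf}I(\Xi)$ when $\mathrm L_w(I,x)$ meets $\operatorname{Inf}I(\Xi)$, and $I(x)\in\operatorname{Inf}\mathrm L_w(I,x)$ when it does not.*

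This property holds if $I(x)$ is the least element of $\mathrm L_w(I,x)$, and fails if $I(x)$ is not minimal in that set. In [10] an improper element $-\infty_\Lambda$ is adjoined to lower unbounded cluster sets. That can only reduce the class of $\Lambda_w$-lsc mappings, so it does not affect our counterexamples.

## 3. PRELIMINARIES

For $e\in\Lambda\setminus\{0\}$, $\psi\in\Lambda^*-\Lambda^*$ and $U\subset Z^*$, put
$$K_e=\{\varphi\in\Lambda^*:\varphi(e)=1\},\qquad |\psi|_e=\sup_{a\in[-e,e]}\psi(a),\qquad \sigma_U(z)=\sup_{\varphi\in U}\varphi(z).$$
Since $-e\notin\Lambda$, the set $K_e$ is nonempty. Adding a small multiple of one of its elements to a given positive functional, we see that
$$z\le0\iff\psi(z)\le0\ \text{ for all }\psi\in K_e. \tag{3.1}$$
If $e\in\operatorname{int}\Lambda$, then $K_e$ is compact, and it is metrizable when $Z$ is also separable.

A *slice* of a subset of $Z^*$ is its nonempty intersection with a weak-∗ open half-space. We shall use Bourgain's lemma (see [6]): *every nonempty open subset of a weak-∗ compact convex set contains a convex combination of slices of that set.*

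**Definition 3.1.** *For a net $(a_\alpha)$ in $Z$ we write $a_\alpha\rightsquigarrow f$ if, for each $w$ with $f\not\le w$, eventually $a_\alpha\not\le w$.*

This relation is preserved by translations and by passing to subnets. For a sequence, it says that $f$ lies below every upper bound of every subsequence. A mapping $I$ is q-lsc exactly when $x_\alpha\to x$ implies $I(x_\alpha)\rightsquigarrow I(x)$.

**Remark 3.2.** Let $a_\alpha\rightsquigarrow f$, where the directed partially ordered index set $D$ has no greatest element. Make the points of $D$ isolated in $\Xi=D\cup\{\infty\}$, and let the tails of $D$, with $\infty$ added, be the basic neighborhoods of $\infty$. Then $\Xi$ is Hausdorff, and $I(\alpha)=a_\alpha$, $I(\infty)=f$ defines a q-lsc mapping. For $D=\mathbb N$ this space is $\Xi_0$.

**Lemma 3.3.** *Let $e\in\Lambda\setminus\{0\}$ and let $(a_\alpha)$ be order bounded. Then $a_\alpha\rightsquigarrow f$ if and only if*
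$$\liminf_\alpha\sigma_U(a_\alpha)\ge\sigma_U(f)\quad\text{for every nonempty open }U\subset K_e. \tag{3.2}$$

*Proof.* Assume (3.2) and let $f\not\le w$. By (3.1) there are $\psi\in K_e$ and $t\in\mathbb R$ with $\psi(w)<t<\psi(f)$. For $U=\{\varphi\in K_e:\varphi(w)<t\}$ we eventually have $\sigma_U(a_\alpha)>t\ge\sigma_U(w)$, and so $a_\alpha\not\le w$.

Now let $a_\alpha\rightsquigarrow f$, and suppose that (3.2) fails. After passing to a subnet,
$$\sigma_U(a_\alpha)\le t<\psi_0(f)$$
for some $t$ and some $\psi_0\in U$. Choose $z_1=e,z_2,\dots,z_m$ which define a basic neighborhood of $\psi_0$ inside $U$. Choose $h\in\Lambda$ such that $[-h,h]$ contains all $z_j$ and all $a_\alpha$. Put $\varphi_0=\psi_0/\psi_0(h)\in K_h$ and $T\varphi=(\varphi(z_j))_{j\le m}$. The sets
$$Q_\alpha=\operatorname{cl}\{(T\varphi,\varphi(a_\alpha)):\varphi\in K_h\}\subset[-1,1]^{m+1}$$
are compact and convex. By Blaschke's selection theorem we may assume that they converge in the Hausdorff metric to a compact convex set $Q$.

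The set $Q$ contains a point of the form $(T\varphi_0,s)$. Any such point is a limit of points $(T\varphi_\alpha,\varphi_\alpha(a_\alpha))$ with $\varphi_\alpha\in K_h$. Eventually $\varphi_\alpha/\varphi_\alpha(e)\in U$, and hence
$$s\le t\varphi_0(e)<\varphi_0(f).$$
So $(T\varphi_0,\varphi_0(f))$ lies outside $Q$ and vertically above a point of $Q$. Strict separation therefore gives $v\in\mathbb R^m$ and $\beta\in\mathbb R$ with
$$\max_{(y,s)\in Q}(v\cdot y+s)<\beta<v\cdot T\varphi_0+\varphi_0(f).$$
Put $w=\beta h-\sum_jv_jz_j$. The first inequality eventually holds for $Q_\alpha$, and then $a_\alpha\le w$ by (3.1). The second gives $f\not\le w$. This contradicts $a_\alpha\rightsquigarrow f$. ∎

## 4. THE MAIN ASSUMPTION AND A MINIMAX LEMMA

A *combination in* a set $S\subset Z^*$ is a set $C=\sum_{i=1}^nt_iU_i$, where $t_i\ge0$ and the $U_i$ are nonempty open subsets of $S$. We call it a *convex combination* if $\sum t_i=1$. For $a\in[-e,e]$ and a combination in $K_e$ we have $\sigma_C(a)=\sum t_i\sigma_{U_i}(a)$. So Lemma 3.3 gives
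$$a_\alpha\in[-e,e],\quad a_\alpha\rightsquigarrow0\quad\Longrightarrow\quad\liminf_\alpha\sigma_C(a_\alpha)\ge0. \tag{4.1}$$

**Definition 4.1.** *The cone $\Lambda$ has property (SC) at $e\in\Lambda\setminus\{0\}$ if, for each $z\in[-e,e]$ with $z\not\le0$, there are convex combinations of arbitrarily small $|\cdot|_e$-diameter in the slice*
$$S(e,z)=\{\psi\in K_e:\psi(z)>0\}.$$
*It has property (SC) if this holds at every $e\in\Lambda\setminus\{0\}$.*

The next lemma turns inequalities on average into simultaneous ones. The usual minimax theorem does not apply, because the functions $\sigma_{U_i}$ to be maximized are convex. What replaces concavity is that the hypothesis passes to open subsets.

**Lemma 4.2.** *Let $M\subset Z$ be nonempty and convex. Let $U_1,\dots,U_n\subset Z^*$ be nonempty sets whose elements are uniformly bounded in modulus on $M$, and let $c_1,\dots,c_n\in\mathbb R$. Assume that*
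$$\sup_{a\in M}\sum_{i=1}^nt_i\bigl(\sigma_{V_i}(a)-c_i\bigr)\ge0 \tag{4.2}$$
*for all $t_i\ge0$ and all nonempty relatively open $V_i\subset U_i$. Then for each $\varepsilon>0$ there is $b\in M$ with $\sigma_{U_i}(b)>c_i-\varepsilon$ for all $i$.*

*Proof.* We use the quadratic potential of Blackwell [2], shrinking the sets at every step. Let $R$ bound $|\psi(a)-c_i|$ for all $i$, $\psi\in U_i$ and $a\in M$. For $s\in\mathbb R^n$, write $s^-=(\max\{-s_i,0\})_i$ and let $|s|$ be the Euclidean norm. Start with $s^0=0$ and $V_i^0=U_i$.

At step $j$, apply (4.2) to $t=(s^{j-1})^-$ and the sets $V_i^{j-1}$. We obtain $a_j\in M$ and $\psi_i^j\in V_i^{j-1}$ such that the vector $g=(\psi_i^j(a_j)-c_i)_i$ satisfies $t\cdot g\ge-1$. Put
$$s^j=s^{j-1}+g,\qquad V_i^j=\{\psi\in V_i^{j-1}:\psi(a_j)>\psi_i^j(a_j)-\varepsilon/2\}.$$
These sets are nonempty and open in $U_i$. Since $-s^j\le t-g$ coordinatewise,
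$$|(s^j)^-|^2\le|t-g|^2\le|(s^{j-1})^-|^2+2+nR^2.$$
Thus $s_i^N\ge-\sqrt{N(2+nR^2)}$ for all $i$ and $N$. Let $b=(a_1+\dots+a_N)/N$. Every $\psi\in V_i^N$ satisfies
$$\psi(b)>c_i+\frac{s_i^N}{N}-\frac\varepsilon2,$$
and it remains to take $N$ large. ∎

**Corollary 4.3.** *Let $M\subset Z$ be nonempty, convex and symmetric, and let $S\subset Z^*$ be bounded for the seminorm $|\psi|_M=\sup_M\psi$. Assume that every convex combination in $S$ has $|\cdot|_M$-diameter at least $2\gamma$. Then, for all nonempty open $U_1,\dots,U_n\subset S$ and $\varepsilon>0$, there is $b\in M$ with*
$$\sigma_{U_i}(b)>\gamma-\varepsilon,\qquad\sigma_{U_i}(-b)>\gamma-\varepsilon\qquad(i=1,\dots,n).$$

*Proof.* We apply Lemma 4.2 to the $2n$ sets $U_i$ and $-U_i$, with all constants equal to $\gamma$. Let $V_i,W_i\subset U_i$ be nonempty and open, and let $t_i,s_i\ge0$. By homogeneity we may assume $\sum(t_i+s_i)=1$. Put
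$$C=\sum t_iV_i+\sum s_iW_i,\qquad E=\sum t_iV_i-\sum s_iW_i.$$
Then $E-E=C-C$, so $E$ has diameter at least $2\gamma$. Hence $\sup_{a\in M}\sigma_E(a)=\sup_{\varphi\in E}|\varphi|_M\ge\gamma$, which is (4.2). ∎

## 5. THE PROBLEM OF SCALARIZATION

For $\lambda\in\Lambda^*$ and $e\in\Lambda\setminus\{0\}$ define
$$\rho_e(\lambda)=\inf\Bigl\{\sup_{\varphi\in C}|\varphi-\lambda|_e\ :\ C\text{ is a combination in }K_e\Bigr\}.$$
This number is the exact loss of semicontinuity under the weight $\lambda$.

**Theorem 5.1.** *Let $I:\Xi\to Z$ be q-lsc, and let $I(x')-I(x)\in[-e,e]$ for all $x'$ near $x$. Then*
$$\liminf_{x'\to x}\lambda(I(x'))\ge\lambda(I(x))-\rho_e(\lambda). \tag{5.1}$$
*Equality holds at some point for some q-lsc mapping $I:\Xi\to[-e,e]$ which vanishes at that point. If $Z$ is separable and $e\in\operatorname{int}\Lambda$, one can take $\Xi=\Xi_0$.*

*Proof.* Let $x_\alpha\to x$ and $a_\alpha=I(x_\alpha)-I(x)$. For each combination $C$ in $K_e$ we eventually have
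$$\lambda(a_\alpha)\ge\sigma_C(a_\alpha)-\sup_{\varphi\in C}|\varphi-\lambda|_e.$$
So (5.1) follows from (4.1).

To attain equality, take nonempty open sets $U_1,\dots,U_n\subset K_e$ and $k\in\mathbb N$. Add the set $U_0=\{-\lambda\}$, and put $M=[-e,e]$, $c_0=\rho_e(\lambda)$ and $c_1=\dots=c_n=0$. For $C=\sum_{i\ge1}t_iV_i$, condition (4.2) reads
$$\sup_{\varphi\in C}|\varphi-t_0\lambda|_e\ge t_0\rho_e(\lambda).$$
This is clear for $t_0=0$, and follows from the definition of $\rho_e$ for $t_0>0$. Lemma 4.2 gives $b\in[-e,e]$ with
$$\lambda(b)<-\rho_e(\lambda)+1/k,\qquad\sigma_{U_i}(b)>-1/k\quad(1\le i\le n).$$
Index these vectors by the pairs $\alpha=(\{U_1,\dots,U_n\},k)$, ordered by inclusion and by the size of $k$. By Lemma 3.3, $b_\alpha\rightsquigarrow0$, and Remark 3.2 provides the mapping. If $K_e$ has a countable base, it suffices to use its first $k$ members at step $k$, which gives a sequence. ∎

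**Corollary 5.2.** *A weight $\lambda\in\Lambda^*$ is stable if and only if $\rho_e(\lambda)=0$ for all $e\in\Lambda\setminus\{0\}$. If $\Lambda$ is solid, it suffices to check one interior point $e$.*

Indeed, for an interior point $e$, every order bounded set lies in a multiple of $[-e,e]$.

## 6. THE SUM THEOREM

The following is our main result.

**Theorem 6.1.** *The following conditions are equivalent:*

(i) *$\Lambda$ has the sum property;*

(ii) *on every topological space, the sum of two order bounded q-lsc mappings is q-lsc;*

(iii) *$\Lambda$ has property (SC).*

*If $e_0\in\operatorname{int}\Lambda$, they are also equivalent to each of the conditions:*

(iv) *$\Lambda$ has property (SC) at $e_0$;*

(v) *$\Lambda^s$ is weak-∗ dense in $\Lambda^*$.*

*If, in addition, $Z$ is separable, they are equivalent to:*

(vi) *the sum of two order bounded q-lsc mappings on $\Xi_0\cup\{2\}$ is always $\Lambda_w$-lsc.*

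*Proof.* The implications (i)⇒(ii) and (iii)⇒(iv) are trivial.

(ii)⇒(iii). Suppose that (SC) fails at $e$. Then there are a slice $S=S(e,z)$ and $\gamma>0$ such that every convex combination in $S$ has $|\cdot|_e$-diameter at least $2\gamma$. We apply Corollary 4.3 and index the resulting vectors as in the proof of Theorem 5.1. This gives a net $b_\alpha\in[-e,e]$ with
$$\liminf_\alpha\sigma_U(\pm b_\alpha)\ge\gamma\quad\text{for every nonempty open }U\subset S. \tag{6.1}$$
Put
$$f=\frac{1+\gamma}{\sigma_{K_e}(z)}\,z-e.$$
Then $\sigma_{K_e}(f)=\gamma$, so $f\not\le0$. Also $\psi(f)\le-1$ on $K_e\setminus S$.

Let $U\subset K_e$ be nonempty and open. If $U$ meets $S$, then (6.1) gives $\liminf\sigma_U(\pm b_\alpha)\ge\gamma\ge\sigma_U(f)$. If it does not, then $\sigma_U(\pm b_\alpha)\ge-1\ge\sigma_U(f)$. By Lemma 3.3,
$$b_\alpha\rightsquigarrow f\qquad\text{and}\qquad-b_\alpha\rightsquigarrow f. \tag{6.2}$$
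Remark 3.2 turns these nets into order bounded q-lsc mappings $I$ and $G$ on $D\cup\{\infty\}$. Their sum equals $0$ on $D$ and $2f$ at $\infty$. Thus $\{I+G\le0\}=D$ is not closed.

(iii)⇒(i). Let $I,G$ be q-lsc and bounded below, let $x_\alpha\to x$, and let $I(x_\alpha)+G(x_\alpha)\le w$. The nets
$$a_\alpha=I(x_\alpha)-I(x),\qquad b_\alpha=G(x_\alpha)-G(x)$$
are then order bounded, and $a_\alpha\rightsquigarrow0$, $b_\alpha\rightsquigarrow0$. For $z=I(x)+G(x)-w$ we have $a_\alpha+b_\alpha\le-z$.

Suppose that $z\not\le0$. Choose $e$ such that $[-e/2,e/2]$ contains $z$ and both nets, and choose $\eta\in(0,1/2)$ with $z-\eta e\not\le0$. Let $C$ be a convex combination in $S(e,z-\eta e)$ of diameter less than $\eta/2$. For $\varphi,\varphi'\in C$,
$$\varphi(a_\alpha)+\varphi'(b_\alpha)\le\varphi(a_\alpha+b_\alpha)+\eta/2\le-\varphi(z)+\eta/2<-\eta/2.$$
Hence $\sigma_C(a_\alpha)+\sigma_C(b_\alpha)\le-\eta/2$, contrary to (4.1). So $z\le0$, and $\{I+G\le w\}$ is closed.

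(iv)⇒(v). Put $K=K_{e_0}$. Since $e_0$ is an interior point, every slice of $K$ has the form $S(e_0,z)$ with $z\in[-e_0,e_0]$. By (iv) and Bourgain's lemma, every nonempty open subset of $K$ contains convex combinations in $K$ of arbitrarily small diameter.

Given a nonempty open $U\subset K$, choose such a combination $C_1$ of diameter at most $1$ whose closure lies in $U$. Having chosen $C_k$, replace each of its open sets by a convex combination contained in that set and of diameter at most $1/(k+1)$. This gives a convex combination $C_{k+1}\subset C_k$ of diameter at most $1/(k+1)$.

By compactness, the closures of the $C_k$ have a common point $\lambda\in U$. Since $|\cdot|_{e_0}$ is weak-∗ lower semicontinuous, $|\varphi-\lambda|_{e_0}\le1/k$ for $\varphi\in C_k$. So $\lambda$ is stable by Corollary 5.2. As $\Lambda^*=\mathbb R_+K$, (v) follows.

(v)⇒(ii) and (vi). Let $H$ be a sum of order bounded q-lsc mappings. Then $\lambda\circ H$ is lower semicontinuous for all $\lambda\in\Lambda^s$. By (v), the set
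$$\{H\le w\}=\bigcap_{\lambda\in\Lambda^s}\{\lambda\circ H\le\lambda(w)\} \tag{6.3}$$
is closed. If $\xi\in\mathrm L_w(H,x)$, then $\lambda(H(x))\le\lambda(\xi)$ for all $\lambda\in\Lambda^s$, so $H(x)\le\xi$. Hence $H$ is $\Lambda_w$-lsc.

(vi)⇒(iv). Suppose that (iv) fails. Since $K_{e_0}$ has a countable base, the construction of (6.2) gives a sequence, and hence mappings $I,G$ on $\Xi_0$. Put $I(2)=G(2)=f-\gamma e_0/2$. The values of $H=I+G$ are $0$, $2f$ and $2f-\gamma e_0$. The value $0$ is minimal among them and belongs to $\mathrm L_w(H,0)$, whereas $H(0)=2f$ is not minimal. So $H$ is not $\Lambda_w$-lsc at $0$. ∎

**Corollary 6.2.** *Let $Z$ be separable, and let $\Lambda$ be solid and have property (SC). Then there is a stable weight $\lambda\in\Lambda^\sharp$. If $H$ is any finite sum of order bounded q-lsc mappings on a nonempty compact space, then $\lambda\circ H$ attains its minimum, and every minimizer is a $\Lambda_w$-efficient solution.*

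*Proof.* Take a dense sequence $(\lambda_j)$ of stable weights in $K_{e_0}$, and put $\lambda=\sum2^{-j}\lambda_j$. By (3.1), $\lambda\in\Lambda^\sharp$. The series converges uniformly on order bounded sets, so $\lambda$ is stable, and $\lambda\circ H$ has a minimizer $x$. The vector $H(x)$ also minimizes $\lambda$ on the weak closure of $H(\Xi)$. It is therefore minimal in that closure, as in [10, Theorem 6.2]. ∎

Under these assumptions, penalized objectives $I+\varepsilon^{-1}G$ can be scalarized without the lower semicontinuous envelopes of [10, Section 7]. The weight is independent of $I$, $G$ and $\varepsilon$.

## 7. QUASI LOWER SEMICONTINUITY AND $\Lambda_w$-LOWER SEMICONTINUITY

We return to Lemma 4.4 of [10]. The next result also shows that the order bounds in Theorem 6.1 cannot be replaced by norm bounds.

**Theorem 7.1.** (a) *If $\Lambda$ is solid, every q-lsc mapping on a metric space is $\Lambda_w$-lsc.*

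(b) *Let $Z$ be separable and $\operatorname{int}\Lambda=\emptyset$. Then every norm bounded mapping $\Xi_0\to Z$ is a sum of two norm bounded q-lsc mappings. If, moreover, $Z$ contains no copy of $\ell_1$, some norm bounded q-lsc mapping $\Xi_0\to Z$ is not $\Lambda_w$-lsc.*

*Proof.* (a) Let $e\in\operatorname{int}\Lambda$, $x_k\to x$ and $I(x_k)\rightharpoonup\xi$. The sequence $a_k=I(x_k)-\xi$ is norm bounded, hence order bounded, and $a_k\rightsquigarrow f=I(x)-\xi$. Suppose that $f\not\le0$. Then $U=\{\psi\in K_e:\psi(f)>\varepsilon\}$ is nonempty for some $\varepsilon>0$. The closed sets
$$\{\psi\in K_e:\psi(a_k)\le\varepsilon\text{ for all }k\ge N\},\qquad N\in\mathbb N,$$
cover the compact space $K_e$. By Baire's theorem, one of them contains a nonempty open subset of $U$. This contradicts Lemma 3.3. Hence $I(x)$ is the least element of $\mathrm L_w(I,x)$.

(b) Choose a dense sequence $(z_j)$ in $Z$ and $p_j\in\Lambda$ with $z_j\le p_j$. Put
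$$e=\sum_j\frac{2^{-j}p_j}{1+\|p_j\|},\qquad d_k(z)=\operatorname{dist}(z,ke-\Lambda).$$
The functions $d_k$ are order preserving and $1$-Lipschitz, and they decrease pointwise to $0$. They satisfy
$$d_{k+m}(z+z')\le d_k(z)+d_m(z'),\qquad d_{Nk}(Nz)=Nd_k(z).$$

Each $d_k$ takes a value of at least $1/2$ on the unit ball $B$. Otherwise every $z\in B$ would satisfy $z\le ke+z'/2$ for some $z'\in B$. Iteration would give $z\le2ke$, and $2ke$ would be an interior point of $\Lambda$.

For given $k$, choose successively $u\in B$ with $d_k(u)\ge1/2$, an integer $m$ with $d_m(u)\le1/16$, and $v\in B$ with $d_{4(k+m)}(v)\ge1/2$. For $a_k=u-v/4$ we obtain
$$d_k(a_k)\ge1/4,\qquad d_k(-a_k)\ge d_{k+m}(v/4)-d_m(u)\ge1/16. \tag{7.1}$$

Let $H:\Xi_0\to Z$ satisfy $\|H\|\le R$, and take an integer $N\ge16(R+1)$. Put $G(0)=0$, $G(1/k)=-Na_k$ and $I=H-G$. Then $d_{Nk}(I(1/k))\ge1$ and $d_{Nk}(G(1/k))\ge1$. Since $d_{Nk}(w)\to0$ for each $w$, all sublevel sets of $I$ and $G$ are finite, and hence closed.

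Now assume that $Z$ contains no copy of $\ell_1$. By Rosenthal's theorem [14], $(a_k)$ has a weakly Cauchy subsequence, and (7.1) persists after relabeling. For each $k$ choose $m$ with $d_m(a_k)\le1/8$, and put $a_k'=a_{k+m}-a_k$. Then $a_k'\rightharpoonup0$ and $d_k(a_k')\ge1/8$. The mapping $I(1/k)=a'_k$, $I(0)=e$ has finite sublevel sets, so it is q-lsc. It is not $\Lambda_w$-lsc, because $0\in\mathrm L_w(I,0)$ and $e\in\Lambda\setminus\{0\}$. ∎

In particular, in a separable reflexive space, quasi lower semicontinuity implies $\Lambda_w$-lower semicontinuity precisely when the cone is solid.

## 8. APPLICATIONS AND FINAL REMARKS

We first identify the spaces in which all normal solid cones behave well.

**Theorem 8.1.** (a) *Every normal solid cone in $Z$ has the sum property if and only if $Z$ contains no copy of $\ell_1$.*

(b) *The equality $\Lambda^s=\Lambda^*$ holds for every normal solid cone in $Z$ if and only if $Z$ is reflexive.*

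*In both parts the counterexamples can be defined on $\Xi_0$.*

*Proof.* For a normal cone and $e\in\operatorname{int}\Lambda$, the seminorm $|\cdot|_e$ is equivalent to the dual norm. If $Z$ contains no copy of $\ell_1$, every nonempty weak-∗ compact convex subset of $Z^*$ has convex combinations of slices of arbitrarily small diameter [6, Corollary VI.18]. Apply this to the closure of $S(e,z)$, and intersect the slices with $S(e,z)$. This gives condition (iv) of Theorem 6.1. If $Z$ is reflexive, the convex cone $\Lambda^s$ is therefore weakly dense in $\Lambda^*$. It is also norm closed, so $\Lambda^s=\Lambda^*$.

For the converses write $Z=\mathbb R\oplus X$. Each cone below has $(1,0)$ as an interior point. On each, the norm is dominated by a continuous linear functional, so the cone is pointed and normal.

If $Z$ contains $\ell_1$, then $X$ contains a normalized sequence $(x_k)$ equivalent to the basis of $\ell_1$. Since $L^\infty(0,1)$ is injective, there is a bounded operator $T:X\to L^\infty(0,1)$ with $Tx_k=r_k$. Put
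$$\Lambda=\{(t,x):t+Tx\ge\|x\|/2\ \text{ a.e.}\}.$$
Suppose that $(0,x_k)\le(t,x)$ for infinitely many $k$. For those $k$ we have $t+Tx-r_k\ge(\|x\|-1)/2$, and at almost every point one of those $r_k$ equals $1$. Hence $(1/2,0)\le(t,x)$. The same argument applies to $-x_k$. So (6.2) holds with $b_k=(0,x_k)$ and $f=(1/2,0)$, and the sum property fails.

If $Z$ is not reflexive, James's theorem [9] gives $x_k$ in the unit ball of $X$ and a bounded sequence $(\psi_n)$ in $X^*$ such that $\psi_n(x_k)=1$ for $n\le k$ and $\psi_n(x_k)=0$ for $n>k$. Put
$$\Lambda=\{(t,x):t+2\psi_1(x)\ge\|x\|,\ \ t+\psi_n(x)\ge0\text{ for all }n\}.$$
If $(0,x_k)\le(t,x)$ for infinitely many $k$, then $t-2+2\psi_1(x)\ge\|x\|-1$ and $t-1+\psi_n(x)\ge0$ for all $n$. Thus $(0,x_k)\rightsquigarrow(1,0)$. Let $\psi$ be a weak-∗ cluster point of $(\psi_n)$. The weight $\lambda(t,x)=t+\psi(x)$ belongs to $\Lambda^*$, and $\lambda(0,x_k)=0<\lambda(1,0)$. So it is not stable. ∎

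Among cones with empty interior, (SC) may hold or fail. The first example parallels Northam's result [12] that the interval topology of a Boolean algebra is Hausdorff exactly in the atomic case.

**Example 8.2.** *The positive cone of a Banach lattice has property (SC) if and only if every nonzero positive element dominates an atom.*

Let $Pz=\lambda_b(z)b$ be the band projection onto the span of an atom $b$. If $a_\alpha\le e$ and $\lambda_b(a_\alpha)\le t$, then $a_\alpha\le tb+e-Pe$. If also $a_\alpha\rightsquigarrow f$, it follows that $\lambda_b(f)\le t$. So $\lambda_b$ is stable. Under the stated condition these weights determine the order. Hence (6.3) holds, and gives (ii) of Theorem 6.1.

Conversely, let $e>0$ dominate no atom. Take $w_1,\dots,w_n$ with $-e\le w_i$ and $e\not\le w_i$. By Kakutani's theorem, the ideal generated by these vectors and $e$ is a lattice $C(T)$. The open sets $\{w_i<e\}$ are nonempty and contained in $\{e>0\}$. They contain no isolated points, so they are infinite. Hence some $h\in C(T)$ with $|h|\le1$ takes both values $\pm1$ on each of them, and $\pm he\not\le w_i$ for all $i$. A vector which is not above $-e$ bounds no element of $[-e,e]$ from above. Indexing the vectors $he$ by finite families, we obtain (6.2) with $f=e$.

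Thus $\ell_p$ has the sum property, while $L^p(0,1)$ and $C[0,1]$ do not.

**Example 8.3.** *The positive semidefinite cone has property (SC) in the space of bounded self-adjoint operators on a Hilbert space, and in the self-adjoint part of each Schatten class $S_p$, $1\le p<\infty$.*

The weights $a\mapsto(av,v)$ determine the order, so it suffices to show that they are stable. Otherwise there is a net $a_\alpha\rightsquigarrow0$ in some $[-e,e]$ with $(a_\alpha v,v)\le-t<0$. Write $a_\alpha=e^{1/2}c_\alpha e^{1/2}$ with self-adjoint contractions $c_\alpha$. After rescaling $v$ and $t$, the vector $e^{1/2}v$ has norm one. Let $P$ be the orthogonal projection onto its span. Young's inequality gives
$$c_\alpha\le c:=-\tfrac t2P+\bigl(1+\tfrac2t\bigr)(1-P).$$
So $w=e^{1/2}ce^{1/2}\in Z$ bounds the net from above, although $(wv,v)=-t/2<0$. This contradicts $a_\alpha\rightsquigarrow0$.

Our last application involves no order. By Deville's theorem [5], condition (a) below means that the norm of $X$ is $\delta$-average rough. Every $\delta\in(1,2]$ occurs as the best constant of some norm [8]. The case $\delta=2$ of the following result is [1, Theorem 2.1].

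**Theorem 8.4.** *For a real Banach space $X$ and $0<\delta\le2$, the following are equivalent:*

(a) *every convex combination of weak-∗ slices of $B_{X^*}$ has diameter at least $\delta$;*

(b) *for every finite-dimensional subspace $E\subset X$ and $\varepsilon>0$ there is a unit vector $y\in X$ with*
$$\|x+ty\|\ge(1-\varepsilon)\Bigl(\|x\|+\frac\delta2|t|\Bigr)\qquad(x\in E,\ t\in\mathbb R).$$

*Proof.* Assume (a). We may suppose that $E\neq\{0\}$ and $\varepsilon<1$. By Bourgain's lemma, Corollary 4.3 applies with $M=B_X$, $S=B_{X^*}$ and $\gamma=\delta/2$. Take a finite $\varepsilon/2$-net $(x_i)$ in the unit sphere of $E$, and put $U_i=\{\psi\in B_{X^*}:\psi(x_i)>1-\varepsilon/2\}$. We obtain $y\in B_X$ with $\sigma_{U_i}(\pm y)>(1-\varepsilon)\delta/2$ for all $i$, and this persists when $y$ is normalized.

Let $x\in E$ be a unit vector within $\varepsilon/2$ of $x_i$. Every $\psi\in U_i$ satisfies $\psi(x)>1-\varepsilon$, so
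$$\|x+ty\|\ge1-\varepsilon+\sigma_{U_i}(ty)\ge(1-\varepsilon)(1+\delta|t|/2).$$
Homogeneity gives (b), the case $x=0$ being trivial.

Assume (b), and consider finitely many slices. They contain slices $\{\psi\in B_{X^*}:\psi(x_i)>1-3t\}$ with $\|x_i\|=1$ and a common $t>0$. Apply (b) to the span of the $x_i$, and let $\psi_i^\pm\in B_{X^*}$ norm $x_i\pm ty$. Then
$$\psi_i^\pm(x_i)\ge1-2t,\qquad\pm\psi_i^\pm(y)\ge\delta/2-\varepsilon(1+1/t).$$
So each convex combination of the slices has diameter at least $\delta-2\varepsilon(1+1/t)$. Letting $\varepsilon\to0$ gives (a). ∎

Two questions remain for cones with empty interior. Our proof that (SC) is necessary uses nets. A metrizable domain suffices in $L^p(0,1)$ by (1.1), but we do not know whether it suffices for every such cone in a separable space. Nor do we know whether (SC) alone forces the stable weights to be weak-∗ dense, as it does for solid cones and in Examples 8.2 and 8.3.

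## REFERENCES

[1] J. BECERRA GUERRERO, G. LÓPEZ-PÉREZ and A. RUEDA ZOCA, Octahedral norms and convex combination of slices in Banach spaces, *J. Funct. Anal.*, **266** (2014), pp. 2424–2435.

[2] D. BLACKWELL, An analog of the minimax theorem for vector payoffs, *Pacific J. Math.*, **6** (1956), pp. 1–8.

[3] J. M. BORWEIN, J. P. PENOT and M. THÉRA, Conjugate convex operators, *J. Math. Anal. Appl.*, **102** (1984), pp. 399–414.

[4] R. I. BOŢ, S.-M. GRAD and G. WANKA, *Duality in Vector Optimization*, Springer, Berlin, 2009.

[5] R. DEVILLE, A dual characterisation of the existence of small combinations of slices, *Bull. Austral. Math. Soc.*, **37** (1988), pp. 113–120.

[6] N. GHOUSSOUB, G. GODEFROY, B. MAUREY and W. SCHACHERMAYER, Some topological and geometrical structures in Banach spaces, *Mem. Amer. Math. Soc.*, **70** (1987), No. 378.

[7] G. GODEFROY and N. J. KALTON, The ball topology and its applications, *Contemp. Math.*, **85** (1989), pp. 195–237.

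[8] R. HALLER, J. LANGEMETS and R. NADEL, Stability of average roughness, octahedrality, and strong diameter two properties of Banach spaces with respect to absolute sums, arXiv:1702.03140, 2017.

[9] R. C. JAMES, Weak compactness and reflexivity, *Israel J. Math.*, **2** (1964), pp. 101–119.

[10] P. I. KOGUT, R. MANZO and I. V. NECHAY, Generalized efficient solutions to one class of vector optimization problems in Banach spaces, *Aust. J. Math. Anal. Appl.*, **7** (2010), No. 1, Art. 13, pp. 1–27.

[11] D. T. LUC, *Theory of Vector Optimization*, Springer, Berlin, 1989.

[12] E. S. NORTHAM, The interval topology of a lattice, *Proc. Amer. Math. Soc.*, **4** (1953), pp. 824–827.

[13] J. P. PENOT and M. THÉRA, Semi-continuous mappings in general topology, *Arch. Math.*, **38** (1982), pp. 158–166.

[14] H. P. ROSENTHAL, A characterization of Banach spaces containing $\ell^1$, *Proc. Nat. Acad. Sci. U.S.A.*, **71** (1974), pp. 2411–2413.
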